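\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Slow Cycles in Minority Games with Highly Diverse Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Minority Game with two strategies per agent, step payoffs,
real histories and fixed memory $m$, when the population $N$ is large and
the diversity $\rho$ of initial preferences is at least of order $N$.
Its attractor has been taken to be a de Bruijn cycle of period $2^{m+1}$.
We prove that for every $m\ge2$, with probability bounded away from zero,
the period is at least of order $\sqrt{\rho/N}$ and the transient at least
of order $\rho/N$. For $m=1$ we find the large-$N$ law of the attractor.
Its period is 4 or 8, and as $\rho/N\to\infty$ the probability that all
its steps are decided by one vote tends to $9/16$, rather than the
predicted $7/11$.
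\end{abstract}

\maketitle

When adaptive agents share a scarce resource, their collective behavior
often settles into an oscillation. Its size measures how much of the
resource is wasted, and has received most of the attention. Its time scale
matters too, since it decides whether the population produces quick
reversals or long trends.

In the Minority Game \cite{cz} with many agents and a short memory $m$,
the accepted picture is one of quick reversals. Each history is followed
by the two outcomes in alternation, and the game runs through a de Bruijn
sequence of period $2^{m+1}$ \cite{zw,jhj,metzler}. Jefferies, Hart and
Johnson \cite{jhj} noted that with step payoffs any period is a multiple
of this number, and observed the smallest multiple in the efficient phase.
Longer periods are known under other rules, such as linear payoffs
\cite{jhj} or a finite scoring horizon \cite{horizon}. Wong, Lim and Gao
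\cite{wlg,wlg2} gave the $N$ agents random initial preferences, measured
by a diversity $\rho$. They identified a {\it kinetic sampling} regime
$\rho\sim N$, and a {\it waiting} regime $\rho\gg N$, in which the game
spends long stretches waiting for an agent to change her strategy. Their
analysis takes the attractor to be a de Bruijn cycle, so that the long
waits belong to the transient. Whether they can persist in the steady
state seems not to have been asked.

In this Letter we show that, in large populations, they persist with
nonvanishing probability exactly when $m\ge2$. The model is that of
Ref.~\cite{wlg} with two strategies per agent. Let $N$ and $R$ be odd,
$\rho=R/N$ and $D=2^m$. Agent $i$ holds two uniformly random strategies
$\eta_i,\eta_i'\in\{\pm1\}^D$, whose components are indexed by the
histories $\mu\in\{+,-\}^m$. The first starts with a lead of $\omega_i$
virtual points, where $\omega_i$ is a sum of $R$ random signs. All these
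choices are independent, and the initial history is arbitrary but fixed.
At each step every agent follows her leading strategy. The minority
decision is the winning bit, which is appended to the history, and each
strategy gains or loses one point according to whether it prescribed that
bit.

Let $k_\mu$ be the sum of the winning bits that have followed history
$\mu$ so far. Put $\xi_i=(\eta_i-\eta_i')/2$ and $h_i=-\omega_i/2$. The
sum of the strategies in use is the {\it field}
\begin{equation}
G(k)=\sum_i\Big[\frac{\eta_i+\eta_i'}2+\xi_i\,\sgn(\xi_i\cdot k-h_i)\Big],
\end{equation}
whose components are odd integers. At history $\mu$ the {\it margin} is
$G^\mu(k)$, and the winning bit $-\sgn\,G^\mu(k)$ is added to $k_\mu$.
An agent with $\xi_i\ne0$ is thus a {\it wall} $\xi_i\cdot k=h_i$, across
which $G$ jumps by $2\xi_i$. A {\it cycle} is a periodic orbit of
$(\mu,k)$. Its {\it amplitude} is the largest value of
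$\max k_\mu-\min k_\mu$ along it, and an agent is {\it fickle} if the
cycle crosses her wall. The relevant parameter is the kinetic step size
$\Delta=\sqrt{2N/\pi\rho}$ of Ref.~\cite{wlg}.

{\bf Theorem 1.} {\it Fix $m$ and $\Delta_{\max}$. For every $\epsilon>0$
and $K>0$ there are $C,\kappa>0$ such that the following hold for all
large $N$ and all $\Delta\le\Delta_{\max}$.}

(i) {\it With probability at least $1-\epsilon$, the game ends in a cycle
of amplitude at most $C/\Delta$.}

(ii) {\it If $m\ge2$, then with probability at least $\kappa$ it ends in a
cycle of amplitude $q\ge K/\Delta$ and period exactly $2Dq$, after a
transient of at least $(K/\Delta)^2$ steps. On this cycle one history is
followed by $+$ on $q$ consecutive visits, and by $-$ on the next $q$.}

Thus $\sqrt{\rho/N}$ is the true order of the largest amplitudes that
occur with nonvanishing probability. Memory one is different, and can be
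solved exactly. Let $\sigma^2$ be the variance, over the final cycle, of
the number of agents who choose $+$.

{\bf Theorem 2.} {\it Let $m=1$, $N\to\infty$ and
$\Delta\to\Delta_0\in[0,\infty)$. The sequence of margins on the final
cycle, up to rotation and overall sign, converges in law. Its limit is
given by the weights in Eq.~(\ref{weight}).}

(i) {\it If $\Delta_0>0$, the period is 8 with limiting probability
\begin{equation}
8\Delta_0^{-2}\big\langle(P_1-P_2)_+(P_2-P_3)_+\big\rangle>0,
\label{eight}
\end{equation}
and 4 otherwise. Here $t_+=\max(t,0)$, and $P_1,P_2,P_3$ are independent
Poisson variables of mean $\Delta_0/8$.}

(ii) {\it If $\Delta_0=0$, the limiting period is 4. With limiting
probability $9/16$ all margins are $\pm1$ and $\sigma^2=1/4$; otherwise
$\sigma^2=11/16$. There is a single fickle agent with limiting probability
$1/16$.}

Reference \cite{wlg} gives $7/11$ and $1/11$ in place of $9/16$ and
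$1/16$, the first being its probability of reaching a Nash equilibrium.
It also gives $\langle\sigma^2\rangle\to9/22\approx0.409$. Our limit law
has mean $113/256\approx0.441$, so Fatou's lemma excludes that value at
large $N$.

The proofs have four parts. Throughout, $|\cdot|$ is the maximum norm, and
$C$ denotes constants independent of $N$ and $\Delta$. We use one
elementary fact repeatedly. Since $k$ returns to its value, every history
on a cycle is followed by both bits, so every history occurs \cite{jhj}.
Hence {\it a bounded trajectory visits every history infinitely often}.

(a) {\it Poisson walls.} We may replace the walls by independent Poisson
families. Choose one representative of each pair $\pm\xi\ne0$. Let
$F_\xi(t)$ count the walls $\xi\cdot k=h$ with $h$ between $0$ and $t$,
with a minus sign if $t<0$. Then
\begin{equation}
G(k)=G(0)+2\sum_\xi\xi\,F_\xi(\xi\cdot k).
\label{field}
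\end{equation}
In the {\it Poisson model}, the numbers of walls at the pairs $(\xi,h)$,
$h\in\mathbb Z+\frac12$, are independent Poisson variables of mean
$2\Delta\Pr(\xi_i=\xi)$. The vector $G(0)$ is independent of them, and has
the law $\Pi$ of a sum of $N$ uniform sign vectors. Since
$\langle\xi_i^\mu\xi_i^\nu\rangle=\delta_{\mu\nu}/2$, the mean of
$G(k)-G(0)$ is $\Delta k$.

To compare this model with the game, consider the agents with
$|h_i|\le N^{3/5}/\Delta$. In this window Stirling's formula gives
$\Pr(h_i=h)=(\Delta/N)[1+O(N^{-4/5})]$. Replacing the binomial number of
these agents by a Poisson number costs $O(N^{-2/5})$ in total variation,
and flattening their density costs $O(N^{-1/5})$. In probability, their
number is $O(N^{3/5})$ and their contribution to $G(0)$ is $O(N^{3/10})$.
Given them, the other agents contribute independent uniform sign vectors
to $G(0)$. By the local limit theorem, the conditional law of $G(0)$ is
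then within $o(1)$ of $\Pi$. So the two fields can be coupled to agree on
$|k|\le N^{3/5}/(D\Delta)$ with probability $1-o(1)$.

The trajectory stays in this window. Put $\Lambda=A\sqrt N/\Delta$. For
large $A$ and $N$, Kolmogorov's maximal inequality shows that, with
probability at least $1-\epsilon/3$, we have $|G(k)-\Delta k|<A\sqrt N$
for all $|k|\le2\Lambda$. Any coordinate of modulus at least $\Lambda$
then moves inward, so $|k|\le\Lambda+1$ forever and the game ends in a
cycle. As $\epsilon$ is arbitrary, the two models have the same trajectory
with probability $1-o(1)$. From now on we use the Poisson model.

We can now prove Theorem 1(i). Suppose that the amplitude lies in
$[L,2L)$, where $L\ge\max(4,1/\Delta)$ is a power of two. The cycle lies
in a cube of side $3L$ with a corner in $L\mathbb Z^D$, and there are at
most $C(\Lambda/L)^D$ such cubes to consider. Two things must happen in
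this cube.

First, each $G^\mu$ takes both signs. If $M$ walls meet the cube, this
forces $|G|\le2M$ at its corner. Given the walls, this has probability at
most $CM^DN^{-D/2}$.

Second, let $k_\mu$ attain the amplitude, and let $k'$ and $k$ be points
from which it steps to its maximum and its minimum. Then
$k'_\mu-k_\mu\ge L/2$, but $G^\mu(k')-G^\mu(k)<0$. The existence of such a
pair depends only on the walls. It requires some centered count to vary by
$\Delta L/C$ across the cube, which has probability at most $C/(\Delta L)$
by Kolmogorov's inequality.

Since $\langle M^{2D}\rangle\le C(\Delta L)^{2D}$, the Cauchy--Schwarz
inequality bounds the total probability at scale $L$ by
$CA^D(\Delta L)^{-1/2}$. The sum over $L\ge T/\Delta$ is below
$\epsilon/3$ for large $T$, which proves Theorem 1(i).

For lower bounds we view the game from the place where it will end, as in
the Kac--Rice formula. A {\it local condition} $B$ consists of a
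prescribed value of $G(0)$ and an event for the walls with
$|h|\le C/\Delta$, on which there are at most $C$ of them. Write $\Pr(B)$
for the probability of this wall event. Let $Q_B$ be the law in which $B$
is imposed and the game starts from an independent point
$k^0\in\mathbb Z^D$, with distribution
$\varphi(k^0)\propto\exp(-\Delta^2\,k^0\cdot k^0/2N)$. Given an event $E$
for the field and the starting point, call $o\in\mathbb Z^D$ an
{\it anchor} if $B$ and $E$ hold once the origin is moved to $o$. Then
\begin{equation}
\langle\#\,\text{anchors}\rangle\ge
(2/\Delta)^D\Pr(B)\,[Q_B(E)-o(1)].
\label{anchor}
\end{equation}
Indeed, the law of the walls is translation invariant, and given the
walls, prescribing $G$ at $o$ amounts to prescribing it at the starting
point. So the left side equals
$\Pr(B)\sum_{k^0}\langle{\bf 1}_E\,\Pi(G(k^0))\rangle_B$, the average
being over fields satisfying $B$. Under $Q_B$, the difference
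$G(k^0)-\Delta k^0$ is $O(N^{1/4})$ in probability. By the local limit
theorem, the ratio of $\Pi(G(k^0))$ to $(2/\Delta)^D\varphi(k^0)$ tends to
1 in probability, which gives Eq.~(\ref{anchor}).

\begin{table*}
\caption{\label{rules} Transitions for the field (\ref{design}), valid for
$y\le0$ and $x+y\le n$. The symbol $x^\pm$ means that $x$ changes by
$\pm1$. Rule 4 takes two rounds, and the others take one.}
\begin{ruledtabular}
\begin{tabular}{clllll}
Rule & Start & Condition & Moves & $r$ after each move & End\\
\hline
1 & $U(x,y)$ & $x+y<n$ & $x^+y^+y^-z^+$ & $0,1,0,1$ & $U(x+1,y)$\\
2 & $U(x,y)$ & $x+y=n$ & $x^+y^-z^+$ & $0,-1,0$ & $V(x+1,y-1)$\\
3 & $V(x,y)$ & $x\ge0$, $x-y\ge p$ & $x^-z^-$ & $1,0$ & $V(x-1,y)$\\
4 & $V(x,y)$ & $x\ge0$, $x-y<p$ & $x^-z^+x^+y^-z^+$ & $1,2,1,0,1$
  & $U(x,y-1)$\\
5 & $V(-1,y)$ & $y<0$ & $x^+y^+y^+y^-z^+$ & $-1,0,1,0,1$ & $U(0,y+1)$
\end{tabular}
\end{ruledtabular}
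\end{table*}

(b) {\it A slow cycle.} For $m\ge2$, the game can glide along one wall in
either of two opposite directions, and other walls can reverse it.
Writing the latest bit last, single out the three distinct histories
\[
\alpha=(-,+,\dots,+),\quad \beta=(+,\dots,+),
\]
and $\gamma=(+,\dots,+,-)$. Put $(x,y,z)=(k_\alpha,k_\beta,-k_\gamma)$ and
$(X,Y,Z)=(G^\alpha,G^\beta,-G^\gamma)$. Both $\alpha$ and $\beta$ lead to
$\beta$ or $\gamma$, and no other history does. So the game proceeds in
{\it rounds}, each beginning at $\alpha$:

1. If $X>0$, then $x$ falls by one. If $X<0$, then $x$ rises by one, after
which $y$ rises while $Y<0$ and then falls by one.

2. Next, $z$ changes by $-\sgn\,Z$.

3. The game visits other histories until it returns to $\alpha$.

Let $\ell=6\lceil K/\Delta\rceil$, and take integers $p\in[\ell,2\ell]$
and $n\in[5\ell,6\ell]$. Put $r=y+z-x$ and $s=\sgn(r-\frac12)$. With
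$[\,\cdot\,]$ denoting an indicator, consider the field
\begin{align}
X&=-s-2[x<0]+2[x+y>n],\nonumber\\
Y&=s+2[y>0]+2[x+y>n],\label{design}\\
Z&=s-2[z<p],\nonumber
\end{align}
and $G^\mu=\sgn(k_\mu-\frac12)$ for the other $D-3$ histories. It has the
form (\ref{field}). Of its walls, $D$ have fixed positions, namely
$r=\frac12$, $x=-\frac12$, $y=\frac12$ and $k_\mu=\frac12$. The remaining
two are $x+y=n+\frac12$ and $z=p-\frac12$. Each of the other coordinates
$k_\mu$ moves to $\{0,1\}$ and then alternates. In particular these
coordinates stay bounded, so every round ends.

Let $U(x,y)$ and $V(x,y)$ denote the beginning of a round with the given
$x,y$, and with $r=1$ and $r=0$ respectively. Substitution in
Eq.~(\ref{design}) gives the transitions in Table~\ref{rules}. Rules 1 and
3 are the two glides, and the others are reversals.

Suppose that a round begins with
\begin{equation}
x\in\{-1,0\},\qquad y=0,\qquad z<0.
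\label{launch}
\end{equation}
It then exchanges the two values of $x$, restores $y=0$, and raises $z$ by
one. When $z=0$ the game is at $U(-1,0)$ or at $V(0,0)$, and the latter
leads to $U(0,-1)$ by rule 4.

From a state $U$ at level $y$, rules 1 and 2 lead to $V(n-y+1,y-1)$, and
rule 3 then lowers $x$. If $y\ge2-p$, rule 4 intervenes at $x=p+y-2$ and
gives a state $U$ at level $y-2$. If $y\le1-p$, the game reaches
$V(-1,y-1)$, and rule 5 gives $U(0,y)$. Thus the level falls by two per
sweep until it reaches $y_*\in\{1-p,-p\}$, where it stays. At least
$(p-2)/2$ sweeps come before this level, each with at least $n-p$ rounds.
The transient therefore lasts at least $3\ell(\ell-2)/2\ge\ell^2$ steps.
Throughout, $|x|$, $|y|$ and $z$ are at most $11\ell$.

Put $q=n-y_*+2$. The final sweep consists of rule 1 applied $q-2$ times,
rule 2 once, rule 3 applied $q$ times, and rule 5 once. Its amplitude is
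$q$. Each of $\alpha,\beta,\gamma$ is followed $q$ times by each bit, and
at $\alpha$ the equal bits are consecutive. The remaining histories
alternate.

Now replace each edge of the de Bruijn graph of histories by $q$ parallel
copies. The game eventually leaves each vertex by its $2q$ edges in a
fixed cyclic order. On a finite, strongly connected Eulerian multigraph,
such a walk eventually repeats an Eulerian circuit \cite{pddk,holroyd}.
The game therefore repeats after $2Dq$ steps. No shorter period is
possible, since $x$ makes just one sweep in this time. This is the
behavior asserted in Theorem 1(ii).

(c) {\it Capture.} We show that the game finds this cycle with probability
bounded below, although it starts about $\sqrt N$ walls away. Put
$\delta=2^{-D-4}$ and $\zeta_0=48\ell/\delta$. Let $B$ prescribe the value
of $G(0)$ in part (b), and require the walls with $|h|\le2D\zeta_0$ to be
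exactly the following. They are the walls of part (b), for some admissible
$p$ and $n$, together with $J$ {\it guards} $k_\mu=h$ in each of the
intervals $11\ell<\pm h<12\ell$, for every $\mu$. The constant $J$ is
chosen below.

Since $\Delta\ell$ is bounded above and below, $B$ is a local condition.
Each of the $D$ fixed walls costs a factor of order $\Delta$, and the
other requirements cost a constant. Hence
\begin{equation}
\Pr(B)\ge\Delta^D/C.
\label{cost}
\end{equation}

Let $H(k)$ be the contribution to Eq.~(\ref{field}) of the walls with
$|h|>2D\zeta_0$. By the strong law for Poisson processes, and because
$\Delta\zeta_0$ is bounded, there is a constant $C_1$ independent of $J$
such that, with probability at least $1/2$,
\begin{equation}
|H(k)-\Delta k|\le\delta\Delta|k|/4+C_1\quad\text{for all }k.
\label{lln}
\end{equation}
The field of part (b) is bounded by 5. Choosing $2J>C_1+5$, we obtain from
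$B$ and Eq.~(\ref{lln}) that
\begin{equation}
k_\mu G^\mu(k)>0\quad\text{if}\quad
|k_\mu|\ge\max(12\ell,\delta|k|/4).
\label{inward}
\end{equation}

Say that $k$ is {\it aligned at distance} $\zeta$ if $k_\gamma=\zeta$ and
all other coordinates have modulus at most $\delta\zeta$. Let $E$ be the
event that Eq.~(\ref{lln}) holds and $k^0$ is aligned at a distance
between $\sqrt N/\Delta$ and $2\sqrt N/\Delta$. Then $Q_B(E)\ge1/C$. We
claim that, for large $N$, $B$ and $E$ force the game to reach
Eq.~(\ref{launch}).

Suppose first that the game is aligned at distance $\zeta\ge2\zeta_0$, and
follow it until $k_\gamma=\lceil\zeta/2\rceil$. By Eq.~(\ref{inward}),
every coordinate of modulus at least $\delta\zeta/4$ moves inward when its
history is visited. So $\gamma$ is always followed by $-$, and the other
coordinates stay within $\delta\zeta$. The stage thus ends, after
$\lfloor\zeta/2\rfloor$ visits to $\gamma$.

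If a history is visited $\nu$ times during the stage, each of its outgoing
edges, other than $(\gamma,+)$, is used at least $\nu/2-\delta\zeta$
times. The head of that edge is therefore visited at least
$\nu/2-\delta\zeta-1$ times. The de Bruijn graph remains strongly
connected without $(\gamma,+)$, since this edge is bypassed by the bits
$-,(+)^{m-2},-,+$. Following a path of fewer than $D$ edges from $\gamma$,
we find that every history is visited at least
\[
2^{1-D}\lfloor\zeta/2\rfloor-2\delta\zeta-2\ge\delta\zeta
\]
times. This brings each of the other coordinates within
$\delta\zeta/4+1\le\delta\zeta/2$ and keeps it there. The game is
therefore aligned at distance $\lceil\zeta/2\rceil$. By iteration, it
becomes aligned at some distance $\zeta\in[\zeta_0,2\zeta_0)$.

In the cube $|k|\le2\zeta_0$, the field is that of part (b) plus the
guards. These add to each component a term which is zero or has the sign
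of the corresponding coordinate. Put $M=\lfloor\delta\zeta\rfloor$. While
$|x|,|y|\le M$ and $z\le-2M$, we have $s=-1$ and $Z<0$. Moreover $x\ge0$
implies $X>0$, and $y>0$ implies $Y>0$, and both converses hold when
$x+y\le n$. Hence $x$ and $y$ stay in $[-M,M]$.

After at most $M$ full rounds we have $x\le0$, and this persists. From
then on, each round in which $x$ rises replaces $y$ by $\max(y-1,0)$. At
least $M$ of the next $3M$ rounds are of this kind, so $y$ becomes 0.
Another $M$ rounds bring $x$ into $\{-1,0\}$. Meanwhile
$z\le-\zeta+5M+1\le-2M$, as required. So Eq.~(\ref{launch}) is reached.
The guards change no sign along the trajectory of part (b), which the game
now follows.

There is at most one anchor, because the field and the final cycle
determine it. Indeed, on the cycle $\min x=-1$, $\max r=1$, and
$\min k_\mu=0$ for the other histories, while the lowest wall $y=h$ above
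the cycle has $h=\frac12$. By Eqs.~(\ref{anchor}) and (\ref{cost}), an
anchor exists with probability bounded below. This proves Theorem 1(ii).

(d) {\it Memory one.} For $m=1$, the game slides along a curve and stops
at a point that can be recognized locally. Put $(x,y)=(k_+,-k_-)$ and
$(X,Y)=(G^+,-G^-)$. Equation (\ref{field}) becomes
\begin{align*}
X&=X(0,0)+2[F_1(x)+F_3(x+y)+F_4(x-y)],\\
Y&=Y(0,0)+2[F_2(y)+F_3(x+y)-F_4(x-y)].
\end{align*}
The counts $F_1,F_2$ have rate $2\lambda$ and $F_3,F_4$ have rate
$\lambda$, where $\lambda=\Delta/8$. Thus $X$ is nondecreasing along the
steps $(1,0)$ and $(1,\pm1)$, and $Y$ along $(0,1)$ and $(\pm1,1)$. It
follows that
\[
f(y)=\max\{x:X<0\},\quad g(x)=\max\{y:Y<0\}
\]
change by at most one when their arguments do. The two histories take
turns. A turn of $+$ replaces $x$ by $\max(x-1,f(y))$, and a turn of $-$
replaces $y$ by $\max(y-1,g(x))$.

Say that the game {\it slides along} $f$ if a turn of $+$ ends at a point
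$(f(y),y)$ with $Y>0$, and define sliding along $g$ symmetrically. The
next two turns then lead to $(f(y-1),y-1)$. Now $Y(f(y),y)$ is
nondecreasing, and almost surely runs from $-\infty$ to $\infty$. So the
slide continues to the highest point of the curve with $Y<0$. This
{\it stopping point} is the origin if and only if
\begin{equation}
X(0,0)<0<X(1,0),\quad Y(0,0)<0<Y(j,1).
\label{stop}
\end{equation}
Here $j=f(1)$ equals $-1$ if $X(0,1)>0$, equals $1$ if $X(1,1)<0$, and is
$0$ otherwise.

If $Y(0,1)>0$, the game is now on a cycle of period 4, with margins
$-Y(0,0)$, $-Y(0,1)$, $X(0,0)$, $X(1,0)$. If $Y(0,1)<0$, then $j=\pm1$,
and $g(0)=1$ because $Y(0,2)\ge Y(j,1)$. The turns end successively at
$(0,1)$, $(j,1)$, $(j,0)$ and $(0,0)$. This cycle has period 8. Its bits
are ${-}{-}{+}{+}{+}{-}{+}{-}$ for $j=1$ and ${-}{-}{+}{-}{+}{+}{+}{-}$
for $j=-1$, which are the two de Bruijn sequences usually associated with
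memory two.

In either case the margins are determined by the {\it pattern} $\theta$,
which lists $G(0)$ and the numbers of walls at each position with
$|h|\le5/2$. Regard $\theta$ as a local condition, and give it the weight
\begin{equation}
w(\theta)=(2/\Delta)^2\Pr(\theta)\,
[\theta\text{ satisfies Eq.~(\ref{stop})}].
\label{weight}
\end{equation}
At $\Delta=0$ we define $w$ by taking the limit.

These weights sum to one. Let $a$ and $b$ count the walls at $x=\frac12$
and $y=\frac12$. Let $c,c'$ count those at $x+y=\frac12,\frac32$, and
$d,d',d''$ those at $x-y=\frac12,-\frac12,-\frac32$. Equation (\ref{stop})
allows $a+c+d$ values of $X(0,0)$. Of these, $(d-c')_+$ give $j=1$ and
$(c-d')_+$ give $j=-1$. For $j=0,1,-1$ it allows, respectively, $b+c+d'$,
$b+c+c'$ and $b+d'+d''$ values of $Y(0,0)$. The number of admissible
values of $G(0)$ is therefore
\begin{multline}
(a+c+d)(b+c+d')+(d-c')_+(c'-d')\\
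+(c-d')_+(d''-c).
\label{count}
\end{multline}
The first term is the kinetic sampling weight of Ref.~\cite{wlg}, and has
mean $16\lambda^2+\lambda$. By independence, the other two together have
mean $-\langle(c-d')_+^2\rangle=-\lambda$. The total is
$16\lambda^2=(\Delta/2)^2$, as claimed. The number of values which give
period 8 is $(d-c')_+(c'-d')_++(c-d')_+(d''-c)_+$, and this yields
Eq.~(\ref{eight}).

Expression (\ref{count}) vanishes when there are fewer than two walls, so
as $\Delta\to0$ only patterns with exactly two survive. They are listed in
Table~\ref{patterns}, and their weights again sum to one. The first four
rows have unit margins, and only the fourth has a single fickle agent. In
the other rows the margins have variance $11/4$, so $\sigma^2=11/16$.

\begin{table}
\caption{\label{patterns} The stopping patterns for $m=1$ as
$\Delta\to0$.}
\begin{ruledtabular}
\begin{tabular}{lccc}
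Walls & $X(0,0),X(1,0)$ & $Y(0,0),Y(0,1)$ & $16w$\\
\hline
$a,b$ & $-1,1$ & $-1,1$ & 4\\
$a,d'$ & $-1,1$ & $-1,1$ & 2\\
$b,d$ & $-1,1$ & $-1,1$ & 2\\
$c,d''$ & $-1,1$ & $-1,1$ & 1\\
$a,c$ & $-3,1$ & $-1,1$ & 2\\
$c,d$ & $-3,1$ & $-1,1$ & 1\\
$b,c$ & $-1,1$ & $-1,3$ & 2\\
$c,d'$ & $-1,1$ & $-1,3$ & 1\\
$c,d'$ & $-1,1$ & $-3,1$ & 1
\end{tabular}
\end{ruledtabular}
\end{table}

It remains to show that the game does slide, and that the choice of curve
does not bias the pattern. Fix $\theta$ satisfying Eq.~(\ref{stop}), and
work under $Q_\theta$. Measure $x$, $y$ and $h$ in units of $1/\Delta$, so
that the starting point $(x^0,y^0)$ is of order $\sqrt N$. If $\tilde F_i$
is $F_i$ minus its unconditioned mean, then
\[
X=x+2[\tilde F_1(x)+\tilde F_3(x+y)+\tilde F_4(x-y)]+O(1),
\]
and similarly for $Y$. By the strong law, $f(y)=o(|y|)$ and
$g(x)=o(|x|)$. Far from the origin, $Y$ has the sign of $y$ on the first
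curve, and $X$ has the sign of $x$ on the second.

Put $u_0=y^0$, $u_1=f(u_0)$, $u_2=g(u_1)$, and so on. We claim that any
fixed number of the ratios $u_{i+1}/|u_i|^{1/2}$ converge in law to
independent standard Gaussians, independent of $(x^0,y^0)/\sqrt N$.

To prove this, we reveal the walls from the outside inward. Let $v_0=u_0$.
Define $v_{i+1}$ as $-2[\tilde F_3(v_i)+\tilde F_4(-v_i)]$ for even $i$,
and as $-2[\tilde F_3(v_i)-\tilde F_4(v_i)]$ for odd $i$, but omit from
these centered counts the positions $|h|\le|v_i|^{3/4}$. Suppose
inductively that $|v_i|$ diverges and is of order $|v_{i-1}|^{1/2}$. With
probability tending to one, the walls with $|h|\le3|v_i|$ are then still
unrevealed, so they are Poisson apart from $\theta$. The conditional
variance of $v_{i+1}$ is $|v_i|(1+o(1))$, and the central limit theorem
proves the claim for the $v_i$.

Next suppose that $u_i/v_i\to1$ in probability, with $i$ even. By
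Kolmogorov's inequality, changing the arguments of the $\tilde F$'s by
$o(|v_i|)$ changes their values by $o(|v_i|^{1/2})$, uniformly and in
probability. The omitted positions contribute only $O(|v_i|^{3/8})$. Hence
\[
X(x,u_i)=x-v_{i+1}+o(|v_i|^{1/2})
\]
uniformly for $|x|\le|v_i|^{3/4}$. Since $X$ is monotone in $x$, this
gives $u_{i+1}/v_{i+1}\to1$. Odd $i$ is treated in the same way using $Y$,
and the claim follows.

Let the initial history be $+$. Up to events of vanishing probability,
there are three cases. If $x^0$ and $y^0$ have opposite signs, the
negative coordinate reaches its curve in one turn, and a slide begins. If
both are positive, they fall at equal rates until the smaller reaches its
curve, and a slide begins. If both are negative, the turns end at
$(u_1,u_0)$, $(u_1,u_2)$, $(u_3,u_2),\dots$, and the first positive $u_i$
starts a slide. That slide is along $f$ if $i$ is even, which has limiting
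probability $1/3$.

The first slide is therefore along $f$ with limiting $Q_\theta$-probability
$\frac14+\frac18+\frac1{12}=\frac{11}{24}$, whatever the pattern $\theta$.
For initial history $-$, the same argument gives
$\frac14+\frac18+\frac16=\frac{13}{24}$.

Finally apply Eq.~(\ref{anchor}), with initial history $+$ and with $E$
the event that the first slide is along $f$. The stopping point is unique.
So the probability that $E$ occurs, with pattern $\theta$ at the stopping
point, has lower limit at least $\frac{11}{24}w(\theta)$, where $w$ is
evaluated at $\Delta_0$. By the symmetry between $+$ and $-$, a first
slide along $g$ with the mirror pattern has lower limit at least
$\frac{13}{24}w(\theta)$. All these events are disjoint and the bounds sum
to one, so the bounds are the limits. Mirroring only changes the overall
sign of the margins, and initial history $-$ is symmetric. This proves
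Theorem 2.

The slow cycles of part (b) would be hard to detect from the variance.
Equation (\ref{design}) and Table~\ref{rules} show that all but at most
two of their $2Dq$ steps are decided by one vote, so the resource is
shared almost perfectly. Yet an observer who predicts, at history
$\alpha$, the bit that won at the previous visit is right with frequency
$1-1/q$. On a de Bruijn cycle the same observer is always wrong.

Several quantitative questions remain. The constant $\kappa$ obtained here
is very small, and we have not estimated the actual frequency of slow
cycles. Theorem 1 fixes the order of the largest amplitudes, but for the
longest periods it leaves a gap between $\Delta^{-1}$ and the bound of
order $\Delta^{-D}$ that follows by counting states. Theorem 2 comes
without a rate, and since its proof passes through the scales
$N^{1/2},N^{1/4},\dots$, convergence may be slow.

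In summary, in a large and highly diverse population the attractor need
not be a de Bruijn cycle of period $2^{m+1}$. With memory one the limiting
period can only double, and the law of the attractor is explicit. With any
longer fixed memory there is a nonvanishing probability that waiting never
ends: a few agents keep the virtual points sweeping back and forth, over a
time that diverges with $\rho/N$.

\begin{thebibliography}{9}

\bibitem{cz} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407 (1997).

\bibitem{zw} D. Zheng and B.-H. Wang, {\it Statistical properties of the
attendance time series in the minority game}, arXiv:cond-mat/0101225.

\bibitem{jhj} P. Jefferies, M. L. Hart, and N. F. Johnson,
{\it Deterministic dynamics in the Minority Game},
arXiv:cond-mat/0103259.

\bibitem{metzler} R. Metzler, {\it Antipersistent binary time series},
arXiv:cond-mat/0109243.

\bibitem{horizon} M. L. Hart, P. Jefferies, and N. F. Johnson,
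{\it Dynamics of the Time Horizon Minority Game},
arXiv:cond-mat/0102384.

\bibitem{wlg} K. Y. M. Wong, S. W. Lim, and Z. Gao, {\it Dynamical
mechanisms in multi-agent systems: Minority Games},
arXiv:cond-mat/0310607.

\bibitem{wlg2} K. Y. M. Wong, S. W. Lim, and Z. Gao, {\it Effects of
diversity on multi-agent systems: Minority Games},
arXiv:cond-mat/0501333.

\bibitem{pddk} V. B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy,
Phys. Rev. Lett. {\bf 77}, 5079 (1996).

\bibitem{holroyd} A. E. Holroyd, L. Levine, K. M\'esz\'aros, Y. Peres,
J. Propp, and D. B. Wilson, {\it Chip-firing and rotor-routing on directed
graphs}, arXiv:0801.3306, Theorem 3.8 and Lemma 4.9.

\end{thebibliography}

\end{document}
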